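# Tight Quasi-Polynomial Bounds for the Maximum-Mean Dual Network Simplex Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the dual network simplex rule that removes the tree arc with the largest infeasibility per node of its subtree. This is the steepest-edge rule for the $\ell_1$ norm on prices. On uncapacitated transshipment problems with $n$ nodes, started from a shortest path tree and with ties resolved towards the root, it takes $n^{\Theta(\log n)}$ pivots in the worst case. The same holds for every fixed choice of node weights with polynomially bounded ratios. With suitable random weights and a lexicographic choice of the entering arc, the expected number of pivots is $O(n^2\log^2 n)$.

## 1 Introduction

The classical polynomial versions of the dual network simplex method are steered by a second algorithm that runs alongside them. Orlin [13] gave the first ones. Orlin, Plotkin and Tardos [14] used excess scaling to obtain bounds of $O(n^3\log n)$ and $O(nm\log n)$ pivots for the uncapacitated transshipment problem, and Armstrong and Jin [1] improved the running time for capacitated networks.

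Section 3.3 of [14] computes, up to a factor of two, the quantity
$$\max_{e\in T}\ \frac{-f^T(e)}{|S_e|},$$
where $f^T$ is the basic flow of the current tree and $S_e$ is the subtree below the arc $e$. It is used there only to skip idle scaling phases. We ask what happens if the scaling is discarded and *the arc attaining this maximum always leaves the tree*. We call this the *maximum-mean rule*. It needs no information beyond the current tree, and it is the dual steepest-edge rule [8] with the $\ell_1$ norm in place of the Euclidean norm.

Throughout the paper the rule starts from a shortest path tree, as in Section 3 of [14], and ties for the leaving arc are resolved towards the root. We prove that it takes $n^{O(\log n)}$ pivots on every uncapacitated network, whatever the costs and demands, and $n^{\Omega(\log n)}$ pivots on some. We also consider replacing $|S_e|$ by a sum of node weights. Every fixed choice of weights with polynomially bounded ratios has the same worst case. Suitable random weights in $[1,3]$, with a lexicographic choice of the entering arc, give $O(n^2\log^2n)$ expected pivots on every instance. This is smaller than the $O(nm\log n)$ bound of [14] when $m$ grows faster than $n\log n$. We make no claim about other starting trees or about the Euclidean norm.

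We know of no earlier subexponential bound in terms of $n$ for this rule, and of no superpolynomial lower bound on networks. On general linear programs steepest edge is exponential, both for the Euclidean norm [10] and for every other norm [2]. On 0/1 polytopes, steepest-edge paths have polynomial length [5].

The rule turns out to be a parametric simplex method in the sense of Gass and Saaty [9]. Our bounds therefore also describe the optimal cost when all demands grow at the same rate and are supplied from the root: it has $n^{\Theta(\log n)}$ breakpoints in the worst case. If only one demand grows, Zadeh's networks [15] give exponentially many. The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths [3, 11]. There, however, it requires very unequal rates, and equal rates give $O(n^2)$ breakpoints [12].

The upper bound comes from a halving argument in the style of Borůvka's spanning tree algorithm. The lower bound repeats the behavior of a smaller network, as Zadeh's does, and gains a polynomial factor in breakpoints for a constant factor in size, as Carstensen's does [3]. The new difficulty is that every demand keeps growing, so every node has to be reset before each repetition. We do this with a shared pool of nodes, organized by induced matchings.

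Section 2 fixes the notation and states the rule. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats random weights.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ arcs, costs $c$, and demands $b$ that sum to zero. Parallel and opposite arcs are allowed. We write $b(S)=\sum_{v\in S}b(v)$. A *flow* is a function $f\ge0$ on the arcs whose net inflow at each node $v$ is $b(v)$. The *uncapacitated transshipment problem* asks for a flow of minimum cost. Except in the intermediate constructions of Section 4, networks are strongly connected and have no negative cycle.

Given *prices* $p$, the *reduced cost* of $(v,w)$ is $c(v,w)+p(v)-p(w)$. A flow is optimal if and only if some prices make all reduced costs nonnegative, and make them zero on the arcs that carry flow. We say that such prices *certify* the flow.

Spanning trees are rooted at a fixed node $r$. A tree arc is *downward* if it points away from $r$, and *upward* otherwise. For $e\in T$, let $S_e$ be the set of nodes that $e$ separates from $r$. The basic flow $f^T(e)$ is $b(S_e)$ on a downward arc and $-b(S_e)$ on an upward arc. The prices of $T$ have $p(r)=0$ and give the tree arcs reduced cost zero. The tree is *dual feasible* if no reduced cost is negative, and *optimal* if in addition $f^T\ge0$.

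A *dual pivot* removes an arc $e$ with $f^T(e)<0$. It inserts an arc of minimum reduced cost among those that cross the same cut in the opposite direction. This preserves dual feasibility.

Each node $v\ne r$ has a *weight* $d(v)\in[1,\kappa]$. The *ratio* of a tree arc is $-f^T(e)/d(S_e)$. It is the gain in the dual objective $\sum_v b(v)p(v)$ per unit of movement in the norm $\sum_v d(v)|p(v)|$. Figure 1 gives the algorithm. Ties for the entering arc are arbitrary until Section 5.

```
procedure MAX-MEAN(d);
    T ← a shortest path tree directed away from r;
    while some arc of T has negative basic flow do begin
        let e be an arc of maximum ratio, with no other
            arc of maximum ratio between e and r;
        make a dual pivot that removes e;
    end;
end.
```

Figure 1: The **MAX-MEAN** algorithm.

Put $b_\lambda(v)=b(v)+\lambda d(v)$ for $v\neq r$, and choose $b_\lambda(r)$ so that the demands sum to zero. Let $\Phi(\lambda)$ be the optimal cost for $b_\lambda$. This function is convex and piecewise linear.

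## 3 A quasi-polynomial bound on the number of pivots

We first show that MAX-MEAN solves the problems $b_\lambda$ as $\lambda$ decreases to zero. We then count the values of $\lambda$ at which it pivots.

### 3.1 The flow traced by the algorithm

Let $T_0,T_1,\dots$ be the successive trees, and let $\lambda_i$ be the ratio of the arc removed from $T_{i-1}$. We call these ratios the *critical values*. Put $\lambda_0=\infty$, and put $\lambda_{i+1}=0$ if $T_i$ is the last tree.

**Lemma 3.1** Every leaving arc is downward, the sequence $\lambda_i$ is nonincreasing, and $T_i$ is optimal for $b_\lambda$ when $\lambda_{i+1}\le\lambda\le\lambda_i$. At most $n^2$ pivots share a critical value.

*Proof:* All arcs of $T_0$ are downward, so $T_0$ is optimal for large $\lambda$. Suppose that $T_i$ is optimal at $\lambda_i$, and decrease $\lambda$. The flows on upward arcs increase, so none of them is negative at $\lambda=0$. A downward arc of ratio $\rho$ carries $d(S_e)(\lambda-\rho)$. Hence $\lambda_{i+1}\le\lambda_i$, and $T_i$ stays optimal down to $\lambda_{i+1}$. The leaving arc is empty there, so $T_{i+1}$ carries the same flow and is optimal at $\lambda_{i+1}$.

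Now fix a critical value $\lambda$. Following [14], call a tree arc *bad* if it is downward and empty at $\lambda$, and call a node *good* if its path to $r$ has no bad arc. A pivot with value $\lambda$ removes a topmost bad arc $e$ and inserts an upward arc $(v,w)$ with $v\in S_e$. Good nodes remain good. If $w$ is good, then $v$ becomes good. Otherwise $S_e$ now hangs below another bad arc, and the number of topmost bad arcs drops by one. There are fewer than $n$ pivots of the first kind, and fewer than $n$ consecutive pivots of the second kind. ∎

Only finitely many ratios are possible, so the algorithm terminates. Its trees define an optimal flow $f_\lambda$ for each $\lambda\geq0$. This flow uses fewer than $n$ arcs, is continuous in $\lambda$, and satisfies
$$|f_\lambda(e)-f_\mu(e)|\le n\kappa\,|\lambda-\mu|. \tag{1}$$
At a critical value $\lambda$, no arc entering or leaving the detached subtree carries flow. Every positive breakpoint of $\Phi$ is a critical value.

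### 3.2 Counting the critical values

Seen from any fixed point, the critical values occupy few scales.

**Lemma 3.2** For every $z\ge0$, the nonzero distances from $z$ to the critical values lie in $O(n\log (n\kappa))$ ranges of the form $[2^j,2^{j+1})$.

*Proof:* Let $\lambda\ne z$ be critical, with detached subtree $S$. Since $b_\lambda(S)=0$, we have $|b_z(S)|\ge|\lambda-z|$. Some arc $e$ entering or leaving $S$ therefore has $f_z(e)\ge|\lambda-z|/n$. As $f_\lambda(e)=0$, inequality (1) gives
$$\frac{f_z(e)}{n\kappa}\le|\lambda-z|\le nf_z(e).$$
Fewer than $n$ arcs have $f_z(e)>0$, and each accounts for $O(\log(n\kappa))$ ranges. ∎

**Theorem 3.3** With weights in $[1,\kappa]$, MAX-MEAN finds an optimal tree after $(n\kappa)^{O(\log n)}$ pivots.

*Proof:* For an interval $I\subseteq[0,\infty)$, consider the graph on $V$ formed by the arcs whose flow is positive throughout $I$. Call its connected components, other than the one containing $r$, the *clusters* of $I$. Let $N(k)$ be the largest number of critical values in an interval with at most $k$ clusters. The support of $f_\lambda$ is disconnected at a critical value, so $N(0)=0$.

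Let $I$ have clusters $C_1,\dots,C_k$. Put
$$z_i=\max\{0,-b(C_i)/d(C_i)\},\qquad \rho(\lambda)=\min_i|\lambda-z_i|.$$
For $\lambda\in I$ with $\rho(\lambda)>0$, define
$$J(\lambda)=\{\mu\in I:\ |\mu-\lambda|<\rho(\lambda)/(n^2\kappa)\}.$$
Each cluster satisfies $|b_\lambda(C_i)|\ge\rho(\lambda)$, so some arc entering or leaving it carries at least $\rho(\lambda)/n$. By (1), this arc has positive flow throughout $J(\lambda)$. Every cluster of $J(\lambda)$ is therefore a union of at least two of the $C_i$. Thus $J(\lambda)$ has at most $k/2$ clusters.

Classify the critical values $\lambda\in I$, other than the $z_i$, by a nearest point $z_i$ and by the integer $j$ with $\rho(\lambda)\in[2^j,2^{j+1})$. By Lemma 3.2 there are $O(n^2\log(n\kappa))$ classes. A class lies in an interval of length $2^{j+2}$. It can be split into $O(n^2\kappa)$ parts of diameter less than $2^j/(n^2\kappa)$, and each part lies in $J(\lambda)$ for any of its members $\lambda$. Hence
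$$N(k)\le k+O(n^4\kappa\log(n\kappa))\,N(\lfloor k/2\rfloor).$$
This gives $N(n)=(n\kappa)^{O(\log n)}$, and Lemma 3.1 completes the proof. ∎

A capacitated problem becomes uncapacitated when a node is placed on each arc. On the resulting network the unit-weight rule takes $m^{O(\log m)}$ pivots.

## 4 A matching lower bound

The proof of Theorem 3.3 suggests what a bad network should do. Its nodes should gather into groups of constant size whose demands nearly cancel, and they should regroup polynomially many times. Each time, the groups should form a smaller bad network.

Fix an integer $h\ge4$ and put $R=h^h$. In Section 4.1 we build a network that offers $R$ ways of forming groups of four. In Section 4.2 we use it to repeat a given instance $R$ times, and in Section 4.3 we iterate.

### 4.1 The selector network

The construction combines the standard induced matchings of the hypercube with translations of a grid. The second ingredient follows an idea from the Ruzsa–Szemerédi graphs of Fischer et al. [7]. Here the hypercube supplies prices, and these prices single out a translation.

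**Lemma 4.1** For every set $A$ of $a$ nodes there is a network on $A\cup A_1\cup A_2\cup A_3$ with integer costs and at most $80(a+R^4)$ new nodes. Its arcs go from $A_1\cup A_3$ to $A\cup A_2$, and the nodes of $A_2\cup A_3$ have integer labels $\phi\in[0,2hR]$. For each $q\in\{0,\dots,R-1\}$ it contains node-disjoint paths
$$v\leftarrow\alpha\rightarrow\beta\leftarrow\gamma\qquad(\alpha\in A_1,\ \beta\in A_2,\ \gamma\in A_3),$$
one for every $v\in A$, with the following properties.

S1. On each path $\phi(\gamma)=\phi(\beta)+q$, and $\phi(\beta)$ depends only on $v$.

S2. There are prices $\pi_q$ on the nodes of the paths, zero on $A$, that give the path arcs reduced cost $0$ and all other arcs between these nodes reduced cost at least $1$.

*Proof:* Let $a_0=2^{4h-4}h^{2h}\le R^4$. It suffices to handle $a\le a_0$ with $80a_0$ new nodes, since we can take $\lceil a/a_0\rceil$ disjoint copies. Define
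$$U=\{0,\dots,h-1\}^h,\quad X=\{0,\dots,h^2-1\}^h,\quad Y=\{0,\dots,h^2+h-1\}^h.$$
Then $X+U\subseteq Y$ and $|Y|\le3|X|$. Also $0\le\langle x,u\rangle<h^4$ for $x\in X$ and $u\in U$. Put $\phi(y)=\sum_{i=1}^h y_ih^{i-1}$. This is at most $2hR$ on $Y$, and it maps $U$ bijectively onto $\{0,\dots,R-1\}$.

Let $Z$ be the set of $4\times h$ matrices with entries $0$ and $1$. Number those with exactly one $1$ in each row as $M_0,\dots,M_{h^4-1}$. Call two matrices equivalent if one arises from the other by complementing some rows. For each $k$, every equivalence class has exactly one member that vanishes on the support of $M_k$. There are $2^{4h-4}$ classes, so we can give the nodes $v\in A$ distinct pairs $(x_v,Z_v)$, where $x_v\in X$ and $Z_v$ is a class.

The sets $A_1,A_2,A_3$ consist of nodes $\alpha(x,z)$, $\beta(x,z)$ and $\gamma(y,z)$ respectively, for $x\in X$, $y\in Y$ and $z\in Z$. Their number is at most $5|X||Z|=80a_0$. Label $\beta(x,z)$ by $\phi(x)$ and $\gamma(y,z)$ by $\phi(y)$. There are three kinds of arcs.

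| Arc | Present when | Cost |
|---|---|---|
| $\alpha(x_v,z)\to v$ | $z\in Z_v$ | $0$ |
| $\alpha(x,z)\to\beta(x,z+M_k)$ | $z+M_k\in Z$ | $-2k$ |
| $\gamma(y,z)\to\beta(x,z)$ | always | $\lVert y-x\rVert_2^2$ |

Given $q$, take $u\in U$ with $\phi(u)=q$. For $v\in A$ let $x=x_v$ and $k=\langle x,u\rangle$, and let $z\in Z_v$ vanish on the support of $M_k$. The path of $v$ uses
$$\alpha(x,z),\qquad\beta(x,z+M_k),\qquad\gamma(x+u,z+M_k).$$
Each of these nodes determines $x$, hence $k$, $z$ and $v$, so the paths are disjoint. Property S1 holds because $\phi$ is linear.

On the paths let $\pi_q$ be zero on $A\cup A_1$, and put
$$\pi_q(\beta(x,\cdot))=-2\langle x,u\rangle,\qquad \pi_q(\gamma(y,\cdot))=\lVert u\rVert_2^2-2\langle y,u\rangle.$$
Consider an arc with both ends on the paths. An arc of the first kind is a path arc, and has reduced cost zero. For an arc $\alpha(x,z)\to\beta(x,z')$, put $k=\langle x,u\rangle$. On the support of $M_k$ the matrix $z$ is $0$ and $z'$ is $1$. This forces $z'-z=M_k$, so the arc is again a path arc of reduced cost zero. An arc of the third kind has reduced cost $\lVert y-x-u\rVert_2^2$, which is zero for a path arc and at least $1$ otherwise. ∎

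We call the nodes on these paths *active* for $q$, and the other nodes *idle* for $q$.

### 4.2 Repeating an instance

An *$(a,K)$-instance* has a root $r$, a node $s$ of integer weight $K$, and a set $A$ of $a$ nodes of weight $1$. It need not be strongly connected, but $b_\lambda$ must have an optimal flow for every $\lambda\in[0,1]$. Its *breakpoints* are those of $\Phi$ in $(0,1)$.

**Lemma 4.2** Given an $(a,K)$-instance with $K\ge81R^2(a+R^4)$, there is an $(a',K')$-instance with at least $R$ times as many breakpoints, where
$$a'+R^4\le82(a+R^4),\qquad K\le K'\le4K.$$
If the old demands are integer multiples of $1/B$ for an integer $B$, then the new ones are integer multiples of $1/((4R-3)B)$.

*Proof:* We build a network that behaves at $\lambda=q+\mu/4$ as the old one does at $\mu$, for all $q\in\{0,\dots,R-1\}$ and $\mu\in[0,1]$.

*The network.* Finitely many price functions suffice to certify the old optimal flows, one from each face of the dual polyhedron. After scaling the old costs, we may assume that they all satisfy $p(r)=0$ and $|p(v)|\le1/2$.

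Attach the selector network to $A$. Let $W$ be $1$ plus the largest absolute cost in the selector plus the largest value of $|\pi_q(w)|$ over all $q$ and $w$ (empty maxima are $0$). Put $\Lambda=3W$. Add a new root $r'$, a node $s'$, and nodes $l_j,g_j$ for $0\le j<R$, with the following arcs.

| Arcs | Cost |
|---|---|
| $(l_j,r')$ and $(s',g_j)$ | $-2j\Lambda$ |
| $(l_j,r)$ and $(s,g_j)$ | $0$ |
| $(l_j,s')$ and $(r',g_j)$ | $(2j+1)\Lambda$ |
| $(w,g_j)$ for $w\in A_1\cup A_3$ idle for $j$ | $-W$ |
| $(l_j,w)$ for $w\in A_2$ idle for $j$ | $-W$ |

The number of idle nodes in $A_1\cup A_3$ is $P=|A_1|+|A_3|-2a$ for every $q$. Give $s'$ the weight $K'=4K-R-1-P$. All other nodes except $r'$ get weight $1$, including $r$ and $s$. The bounds on $a'$ and $K'$ follow.

Put $Q=2K+2a$. For $v\in A$, $\alpha\in A_1$, $\beta\in A_2$ and $\gamma\in A_3$, the demands are
$$b'(v)=b(v)+2R,\quad b'(\alpha)=-4R,\quad b'(\beta)=4R+4\phi(\beta),\quad b'(\gamma)=-2R-4\phi(\gamma),$$
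$$b'(r)=b(r),\quad b'(s)=b(s)-R,\quad b'(l_j)=-Q,\quad b'(g_j)=Q.$$
To define $b'(s')$, let
$$D_q=\{s,s'\}\cup\{g_j:j\ge q\}\cup\{l_j:j<q\}\cup\{w\in A_1\cup A_3\text{ idle for }q\}.$$
This set has weight $4K$. When $q$ increases by one, S1 shows that the total demand of the active nodes of $A_1\cup A_3$ falls by $4a$, so that of the idle ones rises by $4a$. Hence $b'(D_{q+1})-b'(D_q)=4a-2Q=-4K$. Choose the integer $b'(s')$ so that $b'(D_0)=b(s)$. Then
$$b'_\lambda(D_q)=b(s)+K\mu\qquad\text{for }\lambda=q+\mu/4. \tag{2}$$

*The flow.* Fix $q$ and $\mu$, and let $\lambda=q+\mu/4$, so that $0\le\lambda<R$. On the old arcs use an optimal flow for $b_\mu$, certified by $p$. On each selector path put
$$f(\gamma,\beta)=2R+4\phi(\gamma)-\lambda,\quad f(\alpha,\beta)=2R-4q+2\lambda,\quad f(\alpha,v)=2R+4q-3\lambda.$$
These values are positive, and by S1 they meet the demands of $\alpha$, $\beta$ and $\gamma$. The net inflow at $v$ is $b(v)+\mu+2R+4q-3\lambda=b'(v)+\lambda$, as required.

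Each idle node of $A_1\cup A_3$ has negative demand and sends its supply to $g_q$. Each idle node of $A_2$ has positive demand and draws it from $l_q$. Let $F^+$ and $F^-$ be the respective totals. A new selector node has absolute demand at most $5R+8hR\le R^2$, so
$$F^\pm\le80R^2(a+R^4)\le K-2R.$$

For $j>q$, send $Q-\lambda$ on $(l_j,r')$ and $Q+\lambda$ on $(s',g_j)$. For $j<q$, send $Q-\lambda$ on $(l_j,s')$ and $Q+\lambda$ on $(r',g_j)$. Finally, put
$$f(l_q,r)=\lambda+(K+a)\mu,\qquad f(l_q,r')=Q-2\lambda-(K+a)\mu-F^-,$$
$$f(s,g_q)=K\mu+R-\lambda,\qquad f(s',g_q)=Q+2\lambda-K\mu-R-F^+.$$
All these values are nonnegative. The remaining arcs are empty.

The old arcs bring a net inflow of $b(r)-(K+a)\mu$ to $r$ and $b(s)+K\mu$ to $s$. So the demands of $r$, $s$ and all the $l_j$ and $g_j$ are met. Flow crosses the boundary of $D_q$ only on old arcs at $s$, and hence (2) shows that the demand of $s'$ is met. The demand of $r'$ is then met because the demands sum to zero.

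*The prices.* Keep $p$ on the old nodes, and write $\theta=p(s)$. An active node $w$ on the path of $v$ gets price $p(v)+\pi_q(w)$. Idle nodes get $\theta+W$ in $A_1\cup A_3$ and $-W$ in $A_2$. Put $p(r')=-2q\Lambda$, $p(s')=\theta+2q\Lambda$, and
$$p(l_j)=\max\{\,2(j-q)\Lambda,\ \ 0,\ \ \theta+(2q-2j-1)\Lambda\,\},$$
$$p(g_j)=\min\{\,\theta+2(q-j)\Lambda,\ \ \theta,\ \ (2j-2q+1)\Lambda\,\}.$$

The three terms in each formula correspond to the first three rows of the table. Those arcs therefore have nonnegative reduced cost, which is zero when the corresponding term attains the extremum. The first term does so for $j\ge q$, the second for $j=q$, and the third for $j<q$. This covers all arcs of these rows that carry flow.

The arcs in the last two rows have reduced cost zero if $j=q$. If $j\ne q$, then $p(l_j)\ge2W$ and $p(g_j)\le-2W$. Prices are at least $-W$ on $A_1\cup A_3$ and at most $W$ on $A_2$, so these arcs have nonnegative reduced cost.

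In the selector, path arcs have reduced cost zero. Any other arc between the paths of $v$ and $v'$ has reduced cost at least $1-|p(v)-p(v')|\ge0$, by S2. An arc with an idle end has nonnegative reduced cost by the choice of $W$, since an idle tail has price at least $W-1/2$ and an idle head has price $-W$. Thus the prices certify the flow.

*The breakpoints.* For fixed $q$, the flow on every new arc is affine in $\mu$. The new optimal cost at $q+\mu/4$ is therefore $\Phi(\mu)$ plus an affine function of $\mu$, and each old breakpoint appears $R$ times. By convexity the new problem is feasible on all of $[0,R-3/4]$. It has an optimum there because it has dual feasible prices. Dividing all demands by $R-3/4$ turns this interval into $[0,1]$. ∎

### 4.3 The number of pivots

Let $t=\lceil\log_2R\rceil$. To *attach a leaf* to a node $v$ is to add a node of demand zero and a zero-cost arc from $v$ to it. For $\lambda\ge0$, this has the effect of adding the weight of the leaf to that of $v$.

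**Lemma 4.3** There is a strongly connected network with at most $R^{16}$ nodes and unit weights for which $\Phi$ has at least $R^t$ breakpoints in $(0,1)$. Its demands are integer multiples of $(4R-3)^{-t}$.

*Proof:* Let $K_0=82^tR^6$. Join $r$ and $s$ by two opposite arcs of cost $1$, and put $b(s)=-K_0/2$. This is a $(0,K_0)$-instance with one breakpoint. After $i<t$ applications of Lemma 4.2 we have $a+R^4\le82^iR^4$ and $K\ge K_0$, so the lemma applies again. After $t$ applications there are at least $R^t$ breakpoints, and
$$a+K+1\le 82^tR^4+328^tR^6\le R^{16}.$$
Reduce the weight of $s$ to $1$ and attach $K-1$ leaves to it. Then join every other node to the root in both directions, by arcs expensive enough that the finitely many certifying prices remain feasible. Neither step changes $\Phi$ on $[0,1]$. ∎

This already gives the lower bound for unit weights. For other weights we use the sunflower lemma of Erdős and Rado [6]: a family of more than $g!\,(k-1)^g$ sets of size $g$ contains $k$ sets whose pairwise intersections are all equal.

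**Theorem 4.4** Fix a constant $C$. For all large $n$ and every vector $d$ of $n-1$ weights in $[1,n^C]$, there is an instance with $n$ nodes on which MAX-MEAN$(d)$ makes $n^{\Omega(\log n)}$ pivots.

*Proof:* Choose the largest $h$ with $R^{32}\le n$. Since $(h+1)^{h+1}\le R^2$, we have $R\ge n^{1/64}$. The network of Lemma 4.3 has $n_0\le\sqrt n$ nodes. We first show that it tolerates small changes of weight.

Let $\Gamma$ consist of $0$, $1$ and the numbers $-b(S)/|S|$, where $S$ is a nonempty set of non-root nodes. It contains the breakpoints in $(0,1)$. Its elements are at least $2\delta$ apart, where $\delta=(4R-3)^{-t}/(2n_0^2)$. For each such breakpoint $\lambda$, take an optimal tree at $\lambda+\delta<1$. Each of its arcs carries at least $\delta$. These trees have distinct prices, because $\sum_vp(v)$ is the slope of $\Phi$. If every weight changes by less than $\eta=\delta/n_0$, each tree still has positive flow on all its arcs at the same parameter value.

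Next we find groups of nodes of nearly equal weight. Let $g=\lceil\log_2^2n\rceil$. Sort the $g$-element subsets of the $n-1$ non-root nodes by total weight into half-open intervals of length $\eta$. The number of intervals needed is $2^{O(\log^2n)}$, whereas
$$\binom{n-1}{g}\Big/\big(g!\,n_0^g\big)\ge\Big(\frac{n-1}{g^2\sqrt n}\Big)^g=2^{\Omega(\log^3n)}.$$
Some interval therefore contains a sunflower of $n_0$ sets. Removing their common intersection leaves disjoint nonempty groups whose weights differ by less than $\eta$. Let $\omega\ge1$ be one of these weights.

Represent each non-root node of the network by its own group. One member plays the node, and the others are attached to it as leaves. Attach the unused nodes as leaves to the root, multiply the demands by $\omega$, and restore strong connectivity by sufficiently expensive arcs.

The group weights divided by $\omega$ differ from $1$ by less than $\eta$. So each of our trees, extended by the leaves, is optimal at its parameter value and has positive flow on every arc. By complementary slackness, its prices are the only optimal ones there with $p(r)=0$. By Lemma 3.1, the algorithm passes through all these price functions. It makes at least $R^t-1=n^{\Omega(\log n)}$ pivots. ∎

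Combining Theorem 3.3 with Lemma 4.3 and Theorem 4.4 gives the following.

**Corollary 4.5** With unit weights, the worst-case number of pivots of MAX-MEAN is $n^{\Theta(\log n)}$, and so is the worst-case number of positive breakpoints of $\Phi$.

## 5 A polynomial bound for random weights

The instance of Theorem 4.4 depends on the weights. We now fix the instance first. Let $L=\ln(2n)$, and draw the weights independently from $[1,3]$ with density proportional to $e^{-L|x-2|}$.

We perturb the costs lexicographically, both in the initial shortest path computation and in the choice of entering arcs. The arcs of zero reduced cost then always form a forest, so every demand vector has a unique optimal flow. In particular, $f_0$ does not depend on the weights.

For $\lambda>0$, call an arc *large* if $f_0(e)\ge4n\lambda$, and *medium* if $\lambda/(2n)<f_0(e)<4n\lambda$. Large arcs play the role of the strongly feasible arcs of [14]. Let $k(\lambda)$ be the number of medium arcs. Since $f_0$ uses fewer than $n$ arcs,
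$$\int_0^\infty\frac{k(\lambda)}{\lambda}\,d\lambda\le n\ln(8n^2). \tag{3}$$

For fixed $\lambda>0$, the support of $f_\lambda$ is almost surely a spanning tree. The next proof uses the translation argument of Dadush and Hähnle [4]. The additional point is that it needs to be applied to only $O(k(\lambda))$ arcs of this tree.

**Lemma 5.1** Let $0<\epsilon<\lambda/2$. The probability that the tree supporting $f_\lambda$ has an arc with flow at most $\epsilon$ is at most $16Lk(\lambda)\epsilon/\lambda$.

*Proof:* Write $k=k(\lambda)$, and let $T$ be a tree that can occur. By (1), every large arc carries at least $\lambda$ and belongs to $T$. Contract the large arcs. Call a resulting node a *sink* if it does not contain $r$ and meets no medium arc. A sink $C$ has $b(C)\ge-\lambda/2$, and hence $b_\lambda(C)\ge\lambda/2$.

At most $2k+1$ nodes are not sinks. So if there are $\sigma$ sinks, the contracted tree has at most $\sigma+2k$ arcs. Every sink is entered by a tree arc, and therefore at most $2k$ sinks are entered by more than one. An arc that is the only one entering a sink carries at least $\lambda/2$. This leaves at most $4k$ arcs that could carry $\epsilon$ or less. They are determined by $T$, and we call them *exposed*.

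Let $\nu$ be the distribution of independent weights with density $(L/2)e^{-L|x-2|}$ on the whole real line. Each weight falls outside $[1,3]$ with probability $1/(2n)$. Our distribution is thus $\nu$ conditioned on an event of probability at least $1/2$.

For a dual feasible tree $T$, let $\Omega_T$ be the set of real vectors $d$ for which its basic flow for $b_\lambda$ is positive on all tree arcs. These sets are disjoint, because optimal flows are unique. Let $e=(v,w)\in T$. Raise $d(w)$ and lower $d(v)$ by $\epsilon/\lambda$, omitting any change at $r$. This adds $\epsilon$ to the flow on $e$ and changes no other flow. It maps $\Omega_T$ onto its subset where $e$ carries more than $\epsilon$, and it multiplies the density by at least $1-2L\epsilon/\lambda$.

The rest of $\Omega_T$ therefore has measure at most $(2L\epsilon/\lambda)\,\nu(\Omega_T)$. Sum over the trees that can occur and their exposed arcs, and multiply by $2$ for the conditioning. ∎

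**Theorem 5.2** With these random weights and lexicographically perturbed costs, MAX-MEAN makes at most $48n^2\ln(2n)\ln(8n^2)$ pivots in expectation on every uncapacitated instance.

*Proof:* Almost surely the positive numbers $-b(S)/d(S)$ are distinct for distinct sets $S$. After a pivot the detached subtree hangs from an upward arc, so the next pivot detaches a different set. Each critical value therefore accounts for exactly one pivot.

The critical values lie in a compact subinterval of $(0,\infty)$ that does not depend on $d$. Cover it by disjoint cells $(\lambda-\tau,\lambda]$ of small length $\tau$. If a cell contains a critical value, then by (1) the tree held at $\lambda$ has an arc with flow at most $3n\tau$. By Lemma 5.1, this has probability at most $48nLk(\lambda)\tau/\lambda$.

As $\tau\to0$, the number of occupied cells tends to the number of critical values. By Fatou's lemma, the expected number of pivots is at most $48nL\int_0^\infty k(\lambda)\,d\lambda/\lambda$. The bound follows from (3). ∎
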